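\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
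\newcommand{\aff}{\operatorname{aff}}
\newcommand{\TV}{\operatorname{TV}}

\title{The Statistical Price of an Affine Allocation in\\ the Optimized Covariate-Dependent Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimized covariate-dependent equivalent (CDE) of Qi, Cui, Liu and Pang scores an individualized decision rule (IDR) by maximizing over an allocation function of the covariates, which their method takes to be affine. We determine the statistical cost of this inner maximization. Consider a balanced trial with $N$ patients, bounded outcomes, covariates in the simplex of $\R^p$, and a bounded optimal allocation. The utility is piecewise linear with slopes $\xi_1<1<\xi_2$ and quantile level $\gamma=(1-\xi_1)/(\xi_2-\xi_1)$; this includes the conditional value-at-risk. If $N\min(\gamma,1-\gamma)\ge p^{1+\delta}$ for a fixed $\delta>0$, then the minimax regret relative to the better of the \emph{two constant rules} has exact order
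\[
N^{-1/2}+\sqrt{(1-\xi_1)(\xi_2-1)\,p/N}.
\]
For a fixed utility and conditional densities bounded below, with atoms allowed, the exact order in the same range is $N^{-1/2}+p/N$. The same rates govern the evaluation of a single rule. Empirical maximization attains them, and the lower bounds hold even when the covariate distribution is known. Thus no bias correction improves on empirical maximization by more than a constant factor in the worst case. In particular, the logarithmic gain known for $L_1$ distances, which arise as a special case, does not extend to affine allocations. The lower bounds use covariates that make the utility act as an exact penalty separating two cosets of a linear code. They also give, under the same assumptions, the exact rate for estimating the smallest loss of a linear quantile regression.
\end{abstract}

\noindent\textbf{Key words.} Individualized decision making, covariate-dependent equivalent, conditional value-at-risk, minimax regret, optimal value estimation, linear codes

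\smallskip
\noindent\textbf{AMS subject classifications.} 62C20, 62P10, 90C15

\section{Introduction}

A clinical trial often records far more about each patient than a treatment guideline will use. The guideline may involve one or two biomarkers, or it may recommend the same treatment to everyone. When treatments are ranked by their mean outcome, the remaining covariates do no harm, because an analyst can ignore them. This changes when the ranking accounts for the risk borne by each patient. The covariates then enter the definition of the criterion, whether or not the guideline uses them. This paper asks how many additional patients such a criterion requires.

\subsection{Estimating optimal IDRs: the covariate-dependent equivalent}

Let $X$ be a vector of covariates in $\cX\subset\R^p$, let $A\in\{-1,1\}$ be a randomized treatment, and let $\cZ$ be the outcome, with larger values preferred. An individualized decision rule (IDR) is a measurable map $d:\cX\to\{-1,1\}$. We write $\IP^d$ and $\E^d$ for probability and expectation when treatment follows $d$. For the criterion $\E^d\cZ$ with bounded outcomes, the minimax regret over a class of rules of VC dimension $V$ has order $\sqrt{V/N}$ \cite{KT}. Regret bounds driven by the class of rules are also available for risk measures of the population outcome distribution and for related tail criteria \cite{BM,QPL,WLW}.

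Qi, Cui, Liu and Pang \cite{QCLP} extended the optimized certainty equivalent (OCE) \cite{BT} to the IDR-CDE
\begin{equation}\label{eq:CDE}
\cO^d\triangleq\sup_{\alpha\in\cF}J^d(\alpha),\qquad
J^d(\alpha)\triangleq\E^d\big[\,\alpha(X)+u(\cZ-\alpha(X))\,\big].
\end{equation}
Here $u$ is a concave utility and $\cF$ is a linear space of allocation functions. Their numerical method takes $\cF$ to be the affine functions and
\begin{equation}\label{eq:u}
u(t)=\xi_1\max(0,t)-\xi_2\max(0,-t),\qquad 0\le\xi_1<1<\xi_2.
\end{equation}
We keep both choices throughout. The case $\xi_1=0$ corresponds to the conditional value-at-risk (CVaR). The method of \cite{QCLP} replaces expectations by sample averages. Its statistical accuracy is left open there, apart from the suggestion that the fitted coefficients may converge at the root-$N$ rate under regularity conditions. We study the regret of the selected rule and the error in its estimated value, with $p$ allowed to grow.

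\subsection{Estimating an optimal value}

Maximizing a sample average over $\alpha$ overestimates $\cO^d$. The bias can have order $\sqrt{p/N}$ and can differ between treatments. To compare two treatments, however, one needs only two optimal values and neither maximizer. It is therefore natural to try to remove the bias.

Two lines of work support this attempt. For least squares with known covariance, Kong and Valiant \cite{KV} estimate the optimal loss to constant accuracy from $O(\sqrt p)$ observations, far fewer than are needed to fit the regression. For nonsmooth functionals, polynomial approximation gains logarithmic factors \cite{CL,LNS}. The results closest to ours are those of Valiant and Valiant \cite{VV} and Jiao, Han and Weissman \cite{JHW}. If $X$ is the indicator vector of one of $p$ strata, $\cZ=\pm1$, and $(\xi_1,\xi_2)=(0,2)$, then
\[
\cO^d=\E^d\cZ-1+\sum_x\big|\,\IP^d(X=x,\cZ=1)-\IP^d(X=x,\cZ=-1)\,\big|.
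\]
The sum is an $L_1$ distance. For $N$ polynomial in $p$ and $N\ge p$, the plug-in estimate of an $L_1$ distance has worst-case error of order $\sqrt{p/N}$, whereas the minimax error has order $\sqrt{p/(N\log N)}$ \cite{JHW}. This is the strongest lower bound for \eqref{eq:CDE} that we know how to draw from the literature, and $L_1$ distances can give no more.

A similar logarithmic gap for testing halfspaces \cite{BFH} was recently closed by Chen, Ferreira Pinto, Harms, Patel and Servedio \cite{CFHPS}. Their problem is to decide whether the optimal classification error is zero, and their construction relies on an unknown covariate distribution. Yang and Yuan \cite{YY} determine the minimax regret for finding the \emph{maximizer} of a linear stochastic program. A lower bound for that task does not imply one for the optimal value.

\subsection{Contributions and organization}

Our main result, Theorem~\ref{thm:main}, shows that the worst-case order of the plug-in error cannot be reduced. It assumes bounded outcomes, covariates in the simplex, a bounded optimal allocation, and an effective sample size of at least $p^{1+\delta}$. Under these assumptions it gives matching upper and lower bounds, without logarithmic factors, for choosing between two treatments and for evaluating one. In the basic model the dependence on $(\xi_1,\xi_2)$ is also exact. The lower bound applies to procedures that may return any measurable rule.

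The new ingredient is a covariate distribution under which the unconstrained problem \eqref{eq:CDE} separates two cosets of a linear code, in many blocks of logarithmic size. Codes with large dual distance are a known source of lower bounds in property testing \cite{BHR}, and our likelihood calculation follows the principle that bounded independence plus noise resembles full independence \cite{HLV}. Feldman \cite{F} built convex losses from codes to obtain lower bounds for empirical minimization.

Section~\ref{sec:problem} states the minimax problem and the results. Section~\ref{sec:upper} proves the upper bounds, by standard methods. Section~\ref{sec:hard} constructs the hard trials. Section~\ref{sec:rates} completes the proofs and describes what remains open.

\section{The Minimax IDR-CDE Problem}\label{sec:problem}

\subsection{Definitions}

We observe $N$ independent copies of $(X,A,\cZ)$. The set $\cX$ is bounded, $|\cZ|\le1$, and $\IP(A=1\mid X)=1/2$. The lower bounds use the simplex
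\[
\cS_p\triangleq\{x\in\R^p: x\ge0,\ x_1+\dots+x_p=1\},
\]
which contains indicator vectors of strata as well as compositional covariates. Let $\cF_1$ be the set of $\alpha\in\cF$ with $|\alpha|\le1$ on $\cX$. On $\cS_p$ every affine function has the form $\alpha_w(x)=w^Tx$, so $\dim\cF=p$ and $\cF_1$ corresponds to $w\in[-1,1]^p$. Put
\[
\Lambda\triangleq\xi_2-\xi_1,\qquad
\gamma\triangleq\frac{1-\xi_1}{\Lambda},\qquad
\nu\triangleq\min(\gamma,1-\gamma),\qquad
\rho\triangleq\sqrt{(1-\xi_1)(\xi_2-1)}.
\]
Thus $\rho=\Lambda\sqrt{\gamma(1-\gamma)}\le\Lambda\sqrt\nu$. We regard $\nu N$ as the effective sample size.

\begin{definition}
Let $\cP_\infty$ be the set of laws as above such that, for every rule $d$, the supremum over $\cF$ in \eqref{eq:CDE} is attained at a member of $\cF_1$. For $\kappa\in[2,\infty)$, fix $c_0\in(0,2^{-\kappa}\nu]$. Let $\cP_\kappa$ consist of the laws in $\cP_\infty$ for which, almost surely,
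\begin{equation}\label{eq:spread}
\IP(t<\cZ\le t'\mid X,A)\ge c_0\,(t'-t)^{\kappa-1}\qquad\text{for all }-1\le t<t'\le1.
\end{equation}
\end{definition}

For $\kappa=2$, condition \eqref{eq:spread} bounds the conditional density from below and permits atoms. Let $\cD_0$ consist of the two constant rules, and denote their values by $\cO^{+1}$ and $\cO^{-1}$. For a class of rules $\cD$, define the minimax regret and the minimax evaluation error by
\[
\cR_N(\kappa,\cD)\triangleq\inf_{\wh d}\sup_{\IP\in\cP_\kappa}\E\Big[\sup_{d\in\cD}\cO^d-\cO^{\wh d}\Big],
\qquad
\cE_N(\kappa)\triangleq\inf_{\wh O}\sup_{\IP\in\cP_\kappa}\E\,\big|\wh O-\cO^{+1}\big|.
\]
The infima range over all procedures, possibly randomized. The rule $\wh d$ need not belong to $\cD$.

Write $\IP_N$ for the sample average and $W^d\triangleq2\,\II(A=d(X))$. The empirical IDR-CDE is
\begin{equation}\label{eq:emp}
\wh\cO^d\triangleq\max_{\alpha\in\cF_1}\wh J^d(\alpha),\qquad
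\wh J^d(\alpha)\triangleq\IP_N\big[W^d\{\alpha(X)+u(\cZ-\alpha(X))\}\big].
\end{equation}
This is the sample-average criterion underlying \cite{QCLP}, without sparsity penalties. On $\cS_p$ it is a linear program for each $d$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $\cX=\cS_p$, $\delta\in(0,1]$, and $\nu N\ge p^{1+\delta}$. The following two statements hold.

\smallskip\noindent
(a) There is $c_\delta>0$, depending only on $\delta$, such that $\cR_N(\infty,\cD_0)$ and $\cE_N(\infty)$ both lie between
\[
c_\delta\,\frac{1+\rho\sqrt p}{\sqrt N}\qquad\text{and}\qquad 12\,\frac{1+\rho\sqrt p}{\sqrt N}.
\]
(b) For $\kappa\in[2,\infty)$, with constants depending only on $(u,\kappa,c_0,\delta)$,
\[
\cR_N(\kappa,\cD_0)\ \asymp\ \cE_N(\kappa)\ \asymp\ \frac1{\sqrt N}+\Big(\frac pN\Big)^{\kappa/(2\kappa-2)}.
\]
The upper bounds are attained by $\wh\cO^{+1}$ and by maximizing $\wh\cO^d$ over $\cD_0$, and they hold for all $N$ and $p$. The lower bounds remain valid if the law of $X$ is revealed to the procedure.
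\end{theorem}

For CVaR at a level $\gamma\le1/2$, the rate in (a) is $\sqrt{p/(\gamma N)}$. The dimension term carries the factor $\rho$, which vanishes at the identity utility. We record three consequences. The first needs no relation between $N$ and $p$.

\begin{corollary}\label{cor:rootn}
Fix $u$, $\kappa$ and $c_0$, and let $\cX=\cS_p$ with $p=p_N$. Then $\cR_N(\kappa,\cD_0)=O(N^{-1/2})$ if and only if $p_N=O(N^{1/\kappa})$. The same is true of $\cE_N(\kappa)$. The condition reads $p_N=O(\sqrt N)$ for $\kappa=2$ and $p_N=O(1)$ for $\kappa=\infty$.
\end{corollary}

\begin{corollary}\label{cor:VC}
Under the hypotheses of Theorem~\ref{thm:main}, let $\cD\supseteq\cD_0$ be a countable class of VC dimension $V\le N$. Then, with constants depending only on $(u,\delta)$,
\[
\cR_N(\infty,\cD)\asymp\sqrt{(V+p)/N},
\]
and maximizing $\wh\cO^d$ over $\cD$ attains this rate.
\end{corollary}

Countability serves only to avoid questions of measurability. The corollary says that simplifying the rules below dimension $p$ does not improve the worst-case rate. Choosing between two treatments is as hard as learning a linear rule in all the covariates.

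The last consequence does not involve treatments. Let $\ell_\gamma(t)\triangleq t(\gamma-\II(t<0))$ be the check loss.

\begin{corollary}\label{cor:QR}
Let $\gamma\in(0,1)$, $\delta\in(0,1]$, and $\nu N\ge p^{1+\delta}$. Consider the laws of $(X,\cZ)$ on $\cS_p\times[-1,1]$ for which $\min_{w\in\R^p}\E\,\ell_\gamma(\cZ-w^TX)$ is attained in $[-1,1]^p$. The minimax mean absolute error for estimating this minimum from $N$ observations lies between $c_\delta\sqrt{\gamma(1-\gamma)p/N}$ and $4\sqrt{\gamma(1-\gamma)p/N}$, where $c_\delta>0$ depends only on $\delta$.
\end{corollary}

\section{The Empirical IDR-CDE}\label{sec:upper}

In this section $\cX$ is any bounded set and $k\triangleq\dim\cF\le p+1$. We use one elementary fact. If $\mathcal G$ is a linear space of centered, square-integrable functions of one observation and $\dim\mathcal G\le k$, then
\begin{equation}\label{eq:white}
\E\sup\{\IP_Ng: g\in\mathcal G,\ \E g^2\le t^2\}\le t\sqrt{k/N}.
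\end{equation}
Indeed, for an orthonormal basis $(g_i)$ the supremum equals $t(\sum_i(\IP_Ng_i)^2)^{1/2}$, and Jensen's inequality applies. Part (a) below linearizes the sample objective at the population maximizer, a device used for optimal values in \cite{GJN}.

\begin{proposition}\label{prop:upper}
Fix a rule $d$, and suppose that some $\alpha^*\in\cF_1$ maximizes $J^d$ over $\cF$.

\smallskip\noindent
(a) $\E|\wh\cO^d-\cO^d|\le\sqrt{2/N}\,(1+4\rho\sqrt k)$.

\smallskip\noindent
(b) If \eqref{eq:spread} holds, then $\E|\wh\cO^d-\cO^d|\le C\{N^{-1/2}+(k/N)^{\kappa/(2\kappa-2)}\}$, where $C$ depends only on $(u,\kappa,c_0)$.
\end{proposition}

\begin{proof}
(a) For a convex integrand with finite expectation, subdifferentiation commutes with expectation \cite[Chapter~7]{SDR}. Hence there is a measurable supergradient $\zeta\in\partial u(\cZ-\alpha^*(X))\subseteq[\xi_1,\xi_2]$ such that
\begin{equation}\label{eq:foc}
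\E^d[(1-\zeta)h(X)]=0\qquad\text{for all }h\in\cF.
\end{equation}
Taking $h=1$ gives $\E^d\zeta=1$. Since $(\zeta-\xi_1)(\xi_2-\zeta)\ge0$, it follows that $\E^d(1-\zeta)^2\le\rho^2$.

Let $U\triangleq\wh\cO^d-\wh J^d(\alpha^*)\ge0$. By concavity,
\[
U\le\sup_{\alpha\in\cF_1}\IP_N\big[W^d(1-\zeta)(\alpha-\alpha^*)(X)\big].
\]
The functions in brackets are centered by \eqref{eq:foc}. Their second moments are at most $8\rho^2$, because $(W^d)^2=2W^d$ and $|\alpha-\alpha^*|\le2$. So \eqref{eq:white} gives $\E U\le\rho\sqrt{8k/N}$. Moreover,
\[
\alpha^*+u(\cZ-\alpha^*)=\cZ-(1-\zeta)(\cZ-\alpha^*),
\]
and this has $L^2(\IP^d)$ norm at most $1+2\rho$. Therefore
\begin{equation}\label{eq:clt}
\E|\wh J^d(\alpha^*)-\cO^d|\le(1+2\rho)\sqrt{2/N}.
\end{equation}
Adding the two bounds proves (a).

\smallskip
(b) Let $\alpha\in\cF_1$ and $h=\alpha-\alpha^*$, and write $\|h\|^2=\E h(X)^2$. By \eqref{eq:foc},
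\[
J^d(\alpha^*)-J^d(\alpha)=\E^d\big[\zeta\cdot(\cZ-\alpha)-u(\cZ-\alpha)\big].
\]
The integrand is nonnegative, and it equals $\Lambda|\cZ-\alpha|$ when $\cZ$ lies strictly between $\alpha^*$ and $\alpha$. Applying \eqref{eq:spread} to the middle third of that interval gives
\begin{equation}\label{eq:growth}
J^d(\alpha^*)-J^d(\alpha)\ge c_1\E|h(X)|^\kappa\ge c_1\|h\|^\kappa,\qquad c_1\triangleq3^{-\kappa}\Lambda c_0.
\end{equation}
Let $G(t)\ge0$ be the supremum of $(\wh J^d-J^d)(\alpha)-(\wh J^d-J^d)(\alpha^*)$ over $\alpha\in\cF_1$ with $\|h\|\le t$. The map $\eta\mapsto W^d\{\eta+u(\cZ-\eta)\}$ is $2\Lambda$-Lipschitz. Symmetrization, the contraction inequality \cite[Chapter~11]{BLM} and \eqref{eq:white} give $\E G(t)\le4\Lambda t\sqrt{k/N}$.

Choose $t$ so that $c_1t^{\kappa-1}=8\Lambda\sqrt{k/N}$. By Markov's inequality, $G(t)\le c_1t^\kappa$ with probability at least $1/2$. On this event, \eqref{eq:growth} shows that $\wh J^d(\alpha)-\wh J^d(\alpha^*)$ is at most $c_1t^\kappa$ when $\|h\|\le t$ and at most $0$ when $\|h\|=t$. By concavity it is also at most $0$ when $\|h\|>t$. Thus $U\le c_1t^\kappa$ with probability at least $1/2$.

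Changing one observation changes $U$ by at most $8\Lambda/N$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} gives $\operatorname{var}(U)\le32\Lambda^2/N$. Since $\operatorname{var}(U)\ge\frac12(\E U-c_1t^\kappa)_+^2$, we obtain $\E U\le c_1t^\kappa+8\Lambda/\sqrt N$. Together with \eqref{eq:clt}, this proves (b).
\end{proof}

\section{A Hard Family of Trials}\label{sec:hard}

The construction has two kinds of patients. A patient of the first kind sits at a vertex of the simplex, and the outcome there pulls one coefficient of the allocation weakly toward $+r$ or $-r$. A patient of the second kind sits at the center of a face, and the outcome there penalizes the allocation for leaving a fixed interval. Under one treatment the preferred signs form a codeword, which incurs none of these interval penalties. Under the other they form a word of a different coset, which does incur one. The data cannot reveal which treatment has the codeword.

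A code of length $m$ needs up to $2^m$ faces. Their penalties dominate the pull only if the pull has strength at most $2^{-m}$. We therefore use many independent blocks, with $m$ a small multiple of $\log p$.

\subsection{Two cosets of a code}

Let $q\ge1$ be an integer and $m\triangleq24q$. For $y\in\{\pm1\}^m$, let $y^\sharp$ be $y$ with its first $q$ signs reversed. The next lemma is the usual Gilbert--Varshamov argument, applied to a code and its dual together.

\begin{lemma}\label{lem:code}
There is a set $\cC=-\cC\subset\{\pm1\}^m$ such that, with $\cC^\sharp\triangleq\{c^\sharp:c\in\cC\}$:

\smallskip\noindent
(a) $|c^Ty|\le11m/12$ for all $c\in\cC$ and $y\in\cC^\sharp$;

\smallskip\noindent
(b) if $y$ is uniform on $\cC$ or on $\cC^\sharp$, then $\E\prod_{i\in T}y_i=0$ whenever $1\le|T|<2q$.
\end{lemma}

\begin{proof}
Let $\cC$ be the group, under coordinatewise multiplication, generated by $(-1,\dots,-1)$ and $12q$ independent uniform sign vectors. There are at most $B\triangleq(12e)^{2q}$ sets $T$ with $|T|<2q$.

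Each nonempty product of the random generators is uniform, and so is its negative. The probability that one of these vectors has fewer than $2q$ negative entries is at most $2^{12q+1}B\,2^{-24q}$. For each nonempty $T$, the character $y\mapsto\prod_{i\in T}y_i$ equals $1$ on all the random generators with probability $2^{-12q}$. Since $3B\,2^{-12q}<3(0.26)^q<1$, some choice of generators avoids the first event and avoids the second for all $1\le|T|<2q$.

Fix such a choice. The characters in (b) are nontrivial on $\cC$, so they average to zero on $\cC$ and on its coset $\cC^\sharp$. Distinct elements of $\cC$ differ in at least $2q$ places. Hence every $c\in\cC$ differs from every $y\in\cC^\sharp$ in at least $q$ places, and $c^Ty\le m-2q=11m/12$. Applying this to $-y$ as well gives (a).
\end{proof}

\subsection{The outcome distributions}

We first reduce every utility \eqref{eq:u} to the absolute loss. Let $z_0=1$ if $\gamma\le1/2$ and $z_0=-1$ otherwise, so that $1-2\gamma=z_0(1-2\nu)$. Write $\Delta_z$ for the point mass at $z$. For a law $Q$ on $[-1,1]$ with mean zero, put
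\[
\wt Q\triangleq2\nu Q+(1-2\nu)\Delta_{z_0}.
\]
We have $\eta+u(z-\eta)=z+\frac\Lambda2(1-2\gamma)(z-\eta)-\frac\Lambda2|z-\eta|$, and $|z_0-\eta|=1-z_0\eta$ for $|\eta|\le1$. On integration the terms linear in $\eta$ cancel, so
\begin{equation}\label{eq:reduce}
\int[\eta+u(z-\eta)]\,d\wt Q(z)=c_u-\Lambda\nu\int|z-\eta|\,dQ(z),\qquad|\eta|\le1,
\end{equation}
where $c_u$ depends only on $u$.

Let $\aff(G,G')\triangleq\int\sqrt{dG\,dG'}$ be the Hellinger affinity. It is jointly concave, and $\sqrt{1-x^2}\ge1-x^2$ for $|x|\le1$. Consequently,
\begin{equation}\label{eq:aff}
dQ_\pm=(1\pm\chi)\,dQ_0\ \text{ with }|\chi|\le\vartheta\le1
\quad\Longrightarrow\quad
\aff(\wt Q_+,\wt Q_-)\ge1-2\nu\vartheta^2.
\end{equation}

Put $T_a\triangleq\frac12(\Delta_{-a}+\Delta_a)$. For finite $\kappa$, let $R$ have density $\frac{\kappa-1}2|z|^{\kappa-2}$ on $[-1,1]$, and let $\phi(\eta)\triangleq|\eta|^\kappa/\kappa$. For $\kappa=\infty$, let $R\triangleq T_1$ and $\phi\triangleq0$. In both cases $\int|z-\eta|\,dR$ equals $\phi(\eta)$ plus a constant on $[-1,1]$. For finite $\kappa$, a subinterval of length $l$ has $R$-measure at least $(l/2)^{\kappa-1}$, because the centered interval has the least mass. Hence
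\begin{equation}\label{eq:member}
Q\ge R/3\quad\Longrightarrow\quad\wt Q\text{ satisfies the inequality in \eqref{eq:spread}}.
\end{equation}

Given $\eps\in(0,1/4]$, set
\[
r\triangleq\min\{\eps^{1/(\kappa-1)},1/2\},\qquad r_0\triangleq11r/12,
\]
with $r=1/2$ when $\kappa=\infty$. The signed measure $\mu\triangleq2\Delta_{1/2}-\Delta_1-2\Delta_{-1/2}+\Delta_{-1}$ has zero mass and zero first moment. For $s=\pm1$, define the mean-zero laws
\[
Q_s\triangleq\tfrac13(R+T_{1/2}+T_1)+\tfrac{s\eps}6\,\mu,
\qquad
Q_\circ\triangleq\tfrac13(R+T_{r_0}+T_1).
\]
The pair $Q_{\pm1}$ satisfies the hypothesis of \eqref{eq:aff} with $\vartheta=2\eps$. For $|\eta|\le1$, direct integration gives
\begin{align*}
h_s(\eta)&\triangleq3\int(|z-\eta|-|z|)\,dQ_s
=\phi(\eta)+(|\eta|-\tfrac12)_+-s\eps\operatorname{sign}(\eta)\min(|\eta|,1-|\eta|),\\
h_\circ(\eta)&\triangleq3\int(|z-\eta|-|z|)\,dQ_\circ=\phi(\eta)+(|\eta|-r_0)_+ .
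\end{align*}
Note that $\int|z|\,dQ_s$ does not depend on $s$. Let $H(t)\triangleq\int_0^t\min(x,1)\,dx$ for $t\ge0$. This function is convex, nondecreasing and $1$-Lipschitz.

\begin{lemma}\label{lem:h}
Let $h^*\triangleq h_{+1}(r)=h_{-1}(-r)$. The following hold on $[-1,1]$.

\smallskip\noindent
(a) $h_s(\eta)-h^*\ge\eps r\,H(|\eta/r-s|)$.

\smallskip\noindent
(b) $\operatorname{sign}(\eta)\,h_s'(\eta)\ge3/4$ for $1/2<|\eta|<1$, and $h_\circ$ is $2$-Lipschitz.

\smallskip\noindent
(c) $\phi(\eta)\le\eps\eta^2/(2r)$ for $|\eta|\le r$.
\end{lemma}

\begin{proof}
Since $h_{-1}(\eta)=h_{+1}(-\eta)$, we may take $s=+1$. The definition of $r$ and $\kappa\ge2$ give $\phi'(\eta)\le\eps\eta/r$ on $(0,r)$, which proves (c). If $r<1/2$, then $r^{\kappa-1}=\eps$, so $\phi'(\eta)\ge\eps\eta/r$ on $(r,1/2)$. Therefore
\[
\begin{array}{ll}
h_{+1}'\le-1+\eps\ \text{ on }(-1,-\tfrac12),\qquad & h_{+1}'\le-\eps\ \text{ on }(-\tfrac12,0),\\[3pt]
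h_{+1}'\le-\eps(1-\eta/r)\ \text{ on }(0,r),\qquad & h_{+1}'\ge\eps(\eta/r-1)\ \text{ on }(r,\tfrac12),\\[3pt]
h_{+1}'\ge1+\eps\ \text{ on }(\tfrac12,1). &
\end{array}
\]
Integrating from $r$ gives (a). These bounds and $|\phi'|\le1$ give (b).
\end{proof}

\subsection{The trials and their IDR-CDE}

Suppose $2m\le p$, and let $K\triangleq\lfloor p/(2m)\rfloor\ge p/(4m)$. Label $2mK$ of the vertices of $\cS_p$ as $e_{ji\tau}$, where $1\le j\le K$, $1\le i\le m$ and $\tau=\pm1$. Define the face centers
\[
x_{jy}\triangleq\frac1m\sum_{i=1}^me_{j\,i\,y_i},\qquad1\le j\le K,\quad y\in\cC^\sharp.
\]
With probability $3/4$, the covariate $X$ is a uniformly chosen labeled vertex. With probability $1/4$, it is a uniformly chosen face center.

For $\theta=(\theta^1,\dots,\theta^K)$ with $\theta^j\in\{\pm1\}^m$, let $\IP_\theta$ be the balanced trial with this covariate law and with the following conditional laws of $\cZ$:
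\[
\begin{array}{c|cc}
 & A=+1 & A=-1\\ \hline
X=e_{ji\tau}\rule{0pt}{14pt} & \wt Q_s\text{ with }s=\tau\theta^j_i\quad & \wt Q_s\text{ with }s=\tau(\theta^j)^\sharp_i\\[4pt]
X=x_{jy} & \wt Q_\circ & \wt Q_\circ
\end{array}
\]
Put $\Theta_{+1}\triangleq\cC^K$ and $\Theta_{-1}\triangleq(\cC^\sharp)^K$. For $\theta\in\Theta_\sigma$, the sign vector of treatment $\sigma$ in block $j$ is a codeword $c^j\in\cC$, and that of treatment $-\sigma$ is $(c^j)^\sharp$. The treatments differ only at the $2qK$ vertices with $i\le q$. Let $f_\sigma(d)$ be the fraction of these vertices at which $d\ne\sigma$.

\begin{proposition}\label{prop:gap}
Suppose $q\ge2$ and $\eps\le2^{-m}$, and put $g\triangleq\Lambda\nu\eps r/3456$. Then every $\IP_\theta$ belongs to $\cP_\kappa$. Moreover, there is a number $J_0$ such that, for $\sigma=\pm1$, every $\theta\in\Theta_\sigma$ and every rule $d$,
\begin{equation}\label{eq:gap}
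\cO^\sigma\ge J_0-6g/q\qquad\text{and}\qquad\cO^d\le J_0-g\,f_\sigma(d)^2.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\theta$ and $d$, and let $\wt Q_{s_{ji\tau}}$ be the outcome law at $e_{ji\tau}$ under $d$. By \eqref{eq:reduce}, for $w\in[-1,1]^p$,
\begin{equation}\label{eq:J}
J^d(\alpha_w)=J_0-\frac{\Lambda\nu}{3K}\sum_{j=1}^KL_j(w),
\end{equation}
where $J_0$ does not depend on $(\theta,d,w)$ and
\[
L_j(w)\triangleq\frac34\cdot\frac1{2m}\sum_{i,\tau}\big[h_{s_{ji\tau}}(w_{ji\tau})-h^*\big]
+\frac14\cdot\frac1{|\cC|}\sum_{y\in\cC^\sharp}h_\circ(w^Tx_{jy}).
\]

\emph{Step 1: the unconstrained supremum is attained in the cube.} Take a maximizer of \eqref{eq:J} over $[-1,1]^p$ and clip each coordinate to $[-1/2,1/2]$. Let $b_j$ be the mean absolute change of the $2m$ coordinates in block $j$. By Lemma~\ref{lem:h}(b), the first term of $L_j$ decreases by at least $9b_j/16$. Since $\cC^\sharp=-\cC^\sharp$, the average of the points $x_{jy}$ is the barycenter of the block. So the second term increases by at most $b_j/2$.

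The clipped vector is thus also a maximizer over the cube. It is an interior point, so by concavity it maximizes $J^d$ over all of $\R^p$. Together with \eqref{eq:member}, this shows that $\IP_\theta\in\cP_\kappa$. It also shows that $\cO^d$ is the maximum of \eqref{eq:J} over the cube.

\smallskip
\emph{Step 2: the constant rule $\sigma$.} Let $\theta\in\Theta_\sigma$ and $d\equiv\sigma$, and take $w_{ji\tau}=r\tau c^j_i$. The first term of $L_j$ vanishes. By Lemma~\ref{lem:code}(a), $w^Tx_{jy}=r\,y^Tc^j/m$ lies in $[-r_0,r_0]$. By Lemma~\ref{lem:code}(b) with $|T|=2$, its mean square over $y\in\cC^\sharp$ is $r^2/m$. Lemma~\ref{lem:h}(c) then gives $L_j(w)\le\eps r/(8m)$. Substituting into \eqref{eq:J} proves the first inequality in \eqref{eq:gap}.

\smallskip
\emph{Step 3: an arbitrary rule.} Let $\theta\in\Theta_\sigma$, fix $j$, and put $y\triangleq(c^j)^\sharp$. Let $f_j$ be the fraction of the $2q$ vertices $e_{ji\tau}$ with $i\le q$ at which $d\ne\sigma$. We have $s_{ji\tau}=\tau y_i$, except at the $2q(1-f_j)$ vertices with $i\le q$ and $d=\sigma$, where the sign is opposite. Hence
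\[
\frac1{2m}\sum_{i,\tau}\tau y_i\,s_{ji\tau}=1-\frac{2q(1-f_j)}m=\frac{11+f_j}{12}.
\]
For $w\in[-1,1]^p$, let $D_j\triangleq\frac1{2m}\sum_{i,\tau}|w_{ji\tau}/r-s_{ji\tau}|$. Then
\begin{equation}\label{eq:violate}
\frac{w^Tx_{jy}-w^Tx_{j,-y}}2=\frac1{2m}\sum_{i,\tau}\tau y_i\,w_{ji\tau}\ \ge\ r_0+r\Big(\frac{f_j}{12}-D_j\Big).
\end{equation}
Both $y$ and $-y$ belong to $\cC^\sharp$. So at one of these two face centers, $h_\circ\ge r(f_j/12-D_j)_+$. Now use Lemma~\ref{lem:h}(a), Jensen's inequality, and $1/|\cC|\ge2^{-m}\ge\eps$:
\[
L_j(w)\ \ge\ \frac{\eps r}4\Big[H(D_j)+\Big(\frac{f_j}{12}-D_j\Big)_+\Big]
\ \ge\ \frac{\eps r}4\,H\Big(\frac{f_j}{12}\Big)=\frac{\eps r f_j^2}{1152}.
\]
The second inequality holds because $H$ is nondecreasing and $1$-Lipschitz. The average of the $f_j^2$ is at least $f_\sigma(d)^2$, so \eqref{eq:J} gives the second inequality in \eqref{eq:gap}.
\end{proof}

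\begin{remark}
In these trials all rules have the same mean outcome. They also have the same value $J_0$ when the allocation ranges over all bounded measurable functions, which is the decomposable case of \cite{QCLP}. The difficulty therefore comes entirely from the affine restriction. For $\kappa=\infty$, Step~2 gives $\cO^\sigma=J_0$. The constant rule $\sigma$ is then optimal among all rules, and the affine allocation is correctly specified under it.

The design is also well conditioned. On the $2mK$ coordinates in use, $\frac34I\preceq2mK\,\E[XX^T]\preceq I$. The lower bound comes from the vertices, and the upper bound from $xx^T\preceq\operatorname{diag}(x)$ on the simplex. \hfill$\Box$
\end{remark}

\subsection{The data do not identify the coset}

Let $\mathbb M_\sigma$ be the law of the whole sample when $\theta$ is drawn uniformly from $\Theta_\sigma$.

\begin{lemma}\label{lem:TV}
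If $\lambda\triangleq48\nu N\eps^2/p\le1$, then
\[
\TV(\mathbb M_{+1},\mathbb M_{-1})\le\big(2K\,2^m\lambda^{2q}\big)^{1/2}.
\]
The same bound holds if every patient receives treatment $+1$.
\end{lemma}

\begin{proof}
Let $\mathbb M_0$ be the law of the sample when all the $\theta^j_i$ are independent uniform signs. Condition on the covariates and treatments, whose law does not depend on $\theta$. Let $N_{ji}$ be the number of patients at the two vertices $e_{ji\tau}$, $\tau=\pm1$. Their outcomes depend on $\theta$ only through $\theta^j_i$. Write their joint law as $(1+\theta^j_i\psi_{ji})\,dM_{ji}$, where $M_{ji}$ is the average of the two possible laws. Then $|\psi_{ji}|\le1$ and $\int\psi_{ji}\,dM_{ji}=0$.

Put $\beta_{ji}\triangleq\int\psi_{ji}^2\,dM_{ji}$. Affinity is multiplicative over independent observations, so \eqref{eq:aff} gives
\[
1-\frac{\beta_{ji}}2\ \ge\ \int\sqrt{1-\psi_{ji}^2}\,dM_{ji}\ \ge\ (1-8\nu\eps^2)^{N_{ji}}.
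\]
Thus $\beta_{ji}\le16\nu\eps^2N_{ji}$. The counts $N_{ji}$ are cells of a multinomial vector, each with probability $3/(4mK)\le3/p$. Hence $\E\prod_{i\in T}N_{ji}\le(3N/p)^{|T|}$, and
\begin{equation}\label{eq:beta}
\E\prod_{i\in T}\beta_{ji}\le\lambda^{|T|}\qquad\text{for all }T\subseteq\{1,\dots,m\}.
\end{equation}

The blocks are conditionally independent under both $\mathbb M_\sigma$ and $\mathbb M_0$. By Lemma~\ref{lem:code}(b), the conditional likelihood ratio of block $j$ is
\[
\E_{\theta^j}\prod_{i=1}^m(1+\theta^j_i\psi_{ji})
=1+\sum_{|T|\ge2q}\Big(\E\prod_{i\in T}\theta^j_i\Big)\prod_{i\in T}\psi_{ji}.
\]
The products $\prod_{i\in T}\psi_{ji}$ are orthogonal under $\bigotimes_iM_{ji}$. So the conditional $\chi^2$-divergence of the block is at most $\sum_{|T|\ge2q}\prod_{i\in T}\beta_{ji}$. The Kullback--Leibler divergence is at most the $\chi^2$-divergence and adds over independent blocks. Averaging over the conditioning and using \eqref{eq:beta}, we get
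\[
\operatorname{KL}(\mathbb M_\sigma\,\|\,\mathbb M_0)\le K\,2^m\lambda^{2q},\qquad\sigma=\pm1.
\]
Pinsker's inequality and the triangle inequality finish the proof.
\end{proof}

\section{The Minimax Rates}\label{sec:rates}

\subsection{Lower bounds}

We use Le Cam's inequality in the following form. If two laws $\mathbb M_{\pm1}$ of the sample are within total variation distance $1/2$, then every statistic $\wh f\in[0,1]$ satisfies
\begin{equation}\label{eq:LeCam}
\tfrac12\,\E_{\mathbb M_{+1}}\wh f+\tfrac12\,\E_{\mathbb M_{-1}}(1-\wh f)\ge\tfrac14.
\end{equation}
Suppose that a target is at least $a+s$ on the first family of laws and at most $a$ on the second. Taking $\wh f$ to be $(a+s-\wh O)/s$ clipped to $[0,1]$ shows that every estimator $\wh O$ has worst-case mean absolute error at least $s/4$.

\begin{proposition}\label{prop:lower}
For each $\delta\in(0,1]$ there are $p_0(\delta)$ and $c(\delta)>0$ with the following property. If $\cX=\cS_p$, $p\ge p_0(\delta)$, $\nu N\ge p^{1+\delta}$ and $\kappa\in[2,\infty]$, then
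\[
\min\{\cR_N(\kappa,\cD_0),\cE_N(\kappa)\}\ \ge\ c(\delta)\,\Lambda\nu\Big(\frac p{\nu N}\Big)^{\kappa/(2\kappa-2)},
\]
where the exponent is $1/2$ for $\kappa=\infty$.
\end{proposition}

\begin{proof}
Choose
\[
q\triangleq\Big\lfloor\frac\delta{48}\log_2p\Big\rfloor,\qquad
\lambda\triangleq2^{-12-96/\delta},\qquad
\eps\triangleq\sqrt{\frac{\lambda p}{48\nu N}}.
\]
Take $p_0(\delta)$ so large that $q\ge192$. Then $2m\le p$ and $\eps\le p^{-\delta/2}\le2^{-m}$, so Proposition~\ref{prop:gap} applies. Also $q\ge(\delta/96)\log_2p$, which gives $2^m\lambda^{2q}=2^{-192q/\delta}\le p^{-2}$. By Lemma~\ref{lem:TV},
\[
\TV(\mathbb M_{+1},\mathbb M_{-1})\le\sqrt{2/p}\le1/2.
\]

Given a procedure $\wh d$, apply \eqref{eq:LeCam} to $\wh f=f_{+1}(\wh d)=1-f_{-1}(\wh d)$. When $\sigma$ is uniform and $\theta$ is uniform on $\Theta_\sigma$, the mean of $f_\sigma(\wh d)$ is at least $1/4$. Its mean square is then at least $1/16$. By \eqref{eq:gap}, the average regret is at least $g(1/16-6/q)\ge g/32$.

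Inequality \eqref{eq:gap} also shows that $\cO^{+1}\ge J_0-g/32$ on $\Theta_{+1}$ and $\cO^{+1}\le J_0-g$ on $\Theta_{-1}$. Hence $\cE_N(\kappa)\ge g/32$ as well. Finally,
\[
\eps r\ \ge\ \tfrac12\,\eps^{\kappa/(\kappa-1)}\ \ge\ \frac\lambda{96}\Big(\frac p{\nu N}\Big)^{\kappa/(2\kappa-2)},
\]
and the definition of $g$ gives the claim.
\end{proof}

The next lemma supplies the dimension-free terms.

\begin{lemma}\label{lem:two}
Suppose $\nu N\ge1$. For every $\kappa\in[2,\infty]$, both $\cR_N(\kappa,\cD_0)$ and $\cE_N(\kappa)$ are at least $\rho/(24\sqrt N)$. For $\kappa=\infty$, both are also at least $1/(20\sqrt N)$.
\end{lemma}

\begin{proof}
Let $X$ be constant. The IDR-CDE is then the OCE $\cO_u$ of the outcome law, and it is attained by a constant allocation in $[-1,1]$. Assign two laws $G,G'$ to the two treatments, in either order. If $1-\aff(G,G')\le1/(8N)$, the two resulting sample laws satisfy
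\[
\TV^2\le1-\aff(G,G')^{2N}\le1/4.
\]
By \eqref{eq:LeCam}, both minimax quantities are at least $|\cO_u(G)-\cO_u(G')|/4$.

For the first bound, let $\vartheta=1/(4\sqrt{\nu N})$, and let $G,G'$ be the laws $\wt Q$ obtained from
\[
Q=\tfrac13\{R+(1\pm\vartheta)T_1+(1\mp\vartheta)\Delta_0\}.
\]
The affinity condition follows from \eqref{eq:aff}, and membership in $\cP_\kappa$ from \eqref{eq:member}. Both laws $Q$ are symmetric, so \eqref{eq:reduce} is maximized at $\eta=0$. The two OCEs therefore differ by $2\Lambda\nu\vartheta/3\ge\rho/(6\sqrt N)$.

For the second bound, consider the Bernoulli laws with means $\sin^2(\pi j/(2M))$ for $j=0,\dots,M$, where $M=\lceil4\sqrt N\rceil$. Consecutive laws have affinity $\cos(\pi/(2M))\ge1-1/(8N)$. The first OCE is $0$ and the last is $1$, so some consecutive pair of OCEs differs by at least $1/M\ge1/(5\sqrt N)$.
\end{proof}

\subsection{Proofs of the main results}

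\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regret of a maximizer of $\wh\cO^d$ over $\cD_0$ is at most $\sum_{d\in\cD_0}|\wh\cO^d-\cO^d|$. The upper bounds thus follow from Proposition~\ref{prop:upper} with $k=p$.

For $p\ge p_0(\delta)$, the lower bounds follow from Proposition~\ref{prop:lower} and Lemma~\ref{lem:two}; in (a) we use $\Lambda\sqrt\nu\ge\rho$. For $p<p_0(\delta)$, Lemma~\ref{lem:two} suffices after decreasing the constant. Each family used in these proofs has a single covariate law, so revealing that law changes nothing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rootn}]
We have
\[
\sqrt N\,(p/N)^{\kappa/(2\kappa-2)}=(p/N^{1/\kappa})^{\kappa/(2\kappa-2)}.
\]
Sufficiency follows from the upper bounds. For necessity, both minimax quantities are nondecreasing in $p$, since a smaller simplex is a face of a larger one. Apply the lower bounds with $\delta=1/2$ in dimension $p'_N=\min\{p_N,\lfloor(\nu N)^{2/3}\rfloor\}$. If $p_N/N^{1/\kappa}$ is unbounded, then so is $p'_N/N^{1/\kappa}$, because $1/\kappa<2/3$.
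\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:VC}]
In every $L^2$ norm of a probability measure, $\cD$ has covering numbers at most $(C/t)^{CV}$ at radius $t\in(0,1)$ \cite[Theorem~2.6.4]{VW}. The set $\cF_1$ has covering numbers at most $(C/t)^p$ in the supremum norm. The functions averaged in \eqref{eq:emp}, indexed by $\cD\times\cF_1$, are therefore uniformly bounded with covering numbers at most $(C/t)^{C(V+p)}$, where $C$ depends on $u$. The entropy integral bound \cite[Theorem~2.14.1]{VW} gives
\[
\E\sup_{d,\alpha}|\wh J^d(\alpha)-J^d(\alpha)|\le C'\sqrt{(V+p)/N}.
\]
This proves the upper bound.

The lower bound of order $\sqrt{p/N}$ follows from Theorem~\ref{thm:main}, since $\cD\supseteq\cD_0$. For the other term, let $(X,Y)$ have any law with $Y\in\{\pm1\}$. Set $\cZ=-B\,\II(A\ne Y)$, where $A$ is a uniform sign, $B$ is Bernoulli with mean $\gamma$, and $A$, $B$ and $(X,Y)$ are independent. Then $0$ is a conditional $\gamma$-quantile of $\cZ$, so $\alpha\equiv0$ is optimal for every rule. It follows that
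\[
\cO^d=-\xi_2\gamma\,\IP(d(X)\ne Y).
\]
The trial can be simulated from a sample of $(X,Y)$. For $2\le V\le N$, every classification procedure has worst-case expected excess risk at least $c\sqrt{V/N}$ relative to a class of VC dimension $V$ \cite[Chapter~14]{DGL}. This gives the remaining term; the case $V=1$ is already covered.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:QR}]
Take $\xi_1=0$ and $\xi_2=1/\gamma$. Since $t-u(t)=\Lambda\ell_\gamma(t)$,
\[
\cO^{+1}=\E^{+1}\cZ-\Lambda\min_w\E^{+1}\ell_\gamma(\cZ-w^TX).
\]
Give every patient treatment $+1$. In the family of Proposition~\ref{prop:lower} and in the first pair of Lemma~\ref{lem:two}, the mean outcome is the known number $1-2\gamma$. The total variation bounds are unchanged. Dividing the two evaluation lower bounds by $\Lambda$, with $\kappa=\infty$, proves the lower bound.

For the upper bound, minimize the empirical check loss over $[-1,1]^p$ and repeat the proof of Proposition~\ref{prop:upper}(a) with $W^d=1$. This gives $\E U\le2\rho\sqrt{p/N}$. Also $\Lambda\ell_\gamma(\cZ-\alpha^*)=(1-\zeta)(\cZ-\alpha^*)$ has $L^2$ norm at most $2\rho$. The error is thus at most $2\rho(1+\sqrt p)/(\Lambda\sqrt N)\le4\sqrt{\gamma(1-\gamma)p/N}$.
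\end{proof}

\begin{remark}
The empirical problem of \cite{QCLP} allows the allocation coefficients to be confined to a closed convex set $S$. Suppose the population criterion is confined to $S$ as well. Then, for a suitable polytope $S$, the bound of Proposition~\ref{prop:lower} holds with absolute constants for all $\nu N\ge p\ge p_0$. Take one block, $q=\lfloor p/48\rfloor$, $\lambda=2^{-13}$, and
\[
S=\{w\in[-1,1]^p:\ |w^Tx_{1y}|\le r_0\ \text{ for all }y\in\cC^\sharp\}.
\]
The vector in Step~2 of Proposition~\ref{prop:gap} belongs to $S$. Inequality \eqref{eq:violate} forces $D_1\ge f_1/12$ on $S$, so Step~3 no longer needs $\eps\le2^{-m}$. Lemma~\ref{lem:TV} bounds the total variation distance by $2^{1/2-q}$, and the rest of the proof is the same. \hfill$\Box$
\end{remark}

Two questions remain open. For unconstrained affine allocations, our constant $c_\delta$ decays exponentially in $1/\delta$, and we do not determine the exact rate when $\nu N=p^{1+o(1)}$. In addition, the penalties in Section~\ref{sec:hard} come from atoms of the outcome. We do not know whether the term $p/N$ in Theorem~\ref{thm:main}(b) with $\kappa=2$ remains exact when the conditional densities are bounded above as well as below.

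\end{document}
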